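\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\dep}{\mathsf{D}}
\newcommand{\param}{\mathsf{P}}
\newcommand{\size}{\mathsf{S}}
\newcommand{\cost}{\mathsf{X}}
\newcommand{\rect}{\mathfrak{r}}
\newcommand{\inst}{\mathfrak{I}_{\rect}}
\newcommand{\dig}{\mathfrak{b}}
\newcommand{\flr}{\mathsf{Flr}}
\newcommand{\mul}{\mathsf{Mul}}
\newcommand{\mon}{\mathsf{Mon}}
\newcommand{\pck}{\mathsf{Pck}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ana}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

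\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Neural Network Polynomials of Nearly Optimal Size\\ and the Sharp Exponent for Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many weights a ReLU network needs to approximate a polynomial or an analytic function uniformly to accuracy $\ve=2^{-\lambda}$. For polynomials of degree $n\les\lambda$, Rafi, Padgett and Nakarmi give a bound of order $n4^n\lambda$, and the best earlier bound known to us is of order $n\lambda$. We show that $O(\lambda\log n)$ nonzero weights suffice, and $O(\lambda(n\log n)^{1/3})$ parameters if zeros are counted too. For analytic functions of $d$ variables we lower the known bound $O(\lambda^{d+1})$ on the number of nonzero weights to $O(\lambda^{(d+1)/2})$ when $d\ges3$, and we prove that this order is optimal. For $d=1$ and $d=2$ the same holds up to factors $\log\lambda$ and $\sqrt{\log\lambda}$. Weights are arbitrary real numbers throughout.
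\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

\citet{RPN} assemble powers, polynomials, exponentials, cosines and sines from ReLU networks by following the algebraic formula of each function, one approximate product at a time. Write $\lambda=\log_2(1/\ve)$. Their central estimate (Appendix A.3 there) bounds the parameter count of a neural network polynomial of degree $n$, built from products of accuracy $\ve$, by $O(n4^n\lambda)$, and they propose refining it. Here we look for the true cost of these objects.

The question belongs to a line of work begun by \citet{Yar17} and \citet{LS}, who multiply two numbers with $O(\lambda)$ weights. For $n\les\lambda$ this leads to $O(n\lambda)$ weights for a polynomial of degree $n$; see \citet{OS}. For analytic functions of $d$ variables, \citet{EW} obtain $O(\lambda^{2d})$ weights, and \citet[Theorem 3.6]{OSZ} obtain $O(\lambda^{d+1})$ nonzero weights at depth $O(\lambda\log\lambda)$. As far as we know, the exponent $d+1$ has not been lowered for ReLU networks. The width--depth bounds of \citet{LSW} nearly recover it, and the exponent $d$ has been reached with other activation functions \citep{OSZ,HZ}.

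The bounds $n\lambda$ and $\lambda^{d+1}$ correspond to paying for one multiplication per coefficient. We avoid this in two ways. First, once $j$ binary digits of the input have been read, only about $\lambda/j$ Taylor coefficients still matter. Hence $m$ powers cost $\sum_{j\les\lambda}\min\{m,\lambda/j\}\approx\lambda\log m$ weights in total, apart from a few changes of basis. Second, multiplication by a number whose digits are known is exactly linear in the other factor. We can therefore write many coefficients into the digits of one weight, do the arithmetic on all of them at once, and decode only the results. Individual coefficients are never decoded.

We prove the following.
\begin{enumerate}[label=\arabic*.]
\item A bounded polynomial of degree $n\les\lambda$ in one variable needs only $O(\lambda\log n)$ nonzero weights. In the count used by \citet{RPN}, which includes zeros, $O(\lambda(n\log n)^{1/3})$ parameters suffice (Theorem \ref{thm:poly}).
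\item For analytic functions of $d\ges3$ variables, the number of nonzero weights needed in the worst case is of exact order $\lambda^{(d+1)/2}$. Equivalently, the optimal error with $W$ weights is $\exp(-\Theta(W^{2/(d+1)}))$, where the known upper bound was $\exp(-cW^{1/(d+1)})$. For $d=1,2$ we determine the number of weights up to logarithmic factors (Theorem \ref{thm:analytic}).
\item Part of the gain needs no extra depth. At depth $O(\lambda)$, analytic functions need only $O(\lambda\log\lambda)$ nonzero weights for $d=1$, and $O(\lambda^d)$ for $d\ges2$.
\item The networks $\mathsf{Pwr}$, $\mathsf{Xpn}$, $\mathsf{Csn}$ and $\mathsf{Sne}$ of \citet{RPN} can be replaced, on any fixed interval, by networks of bounded width with $\Theta(\lambda)$ parameters (Corollary \ref{cor:elementary}).
\end{enumerate}

Several ingredients have a history. Splitting exponents into small and large steps is the method of \citet{PS}, and storing a vector in one long number is Kronecker substitution. Reading the input in blocks of doubling length is the bit-burst idea of \citet{Brent} and \citet{CC}, and our replacement of a translation by a nearby dilation is in the spirit of border rank \citep{Bini}. Digit extraction by networks is due to \citet{BMM}. \citet{Yar18} and \citet{YZ} used it to double the approximation exponent for classes of finite smoothness. We remove discontinuities by taking a median, as in \citet{LSYZ}; a version with $O(d)$ copies is in \citet{Nagler}. The lower bound counts sign patterns as in \citet{GJ}. The last item in the list is a by-product. It rests on shift-and-add algorithms in the style of \citet{Volder}, and \citet{Huy} already constructs ReLU networks for the exponential, sine and cosine from their addition formulas, so we claim no new idea for these three functions.

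Section \ref{sec:build} introduces the networks in the order in which they are used and states their properties. Section \ref{sec:future} lists what remains open. All proofs are in the Appendix.

\section{Building up towards Small Neural Network Polynomials}\label{sec:build}

\subsection{Basic Definitions}

Logarithms are to base $2$, $\ve\in(0,\frac12]$, $\lambda=\log(1/\ve)$, and $[m]=\{0,\dots,m-1\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension $d$, and on $\rho$ when the class $\Ana^d_\rho$ below is involved.

\begin{definition}[Neural networks]
A neural network is a tuple $\nu=((W_1,b_1),\dots,(W_D,b_D))$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $b_k\in\R^{l_k}$. Its instantiation $\inst(\nu)$ composes the maps $v\mapsto W_kv+b_k$, applying $\rect(t)=\max\{t,0\}$ to every coordinate after each map but the last. Its depth, parameter count and size are
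\[
\dep(\nu)=D,\qquad \param(\nu)=\sum_{k=1}^D l_k(l_{k-1}+1),\qquad \size(\nu)=\#\{\text{nonzero entries of the }W_k\text{ and }b_k\}.
\]
\end{definition}

This is the model of \citet{RPN}, who use $\param$, while \citet{OSZ} use $\size$. Clearly $\size\les\param$. There are no skip connections, so passing a number through a layer is always paid for.

\begin{definition}[Target classes]
Let $\Pol_n^d$ be the set of real polynomials in $d$ variables that have degree less than $n$ in each variable and are bounded by $1$ in absolute value on $[0,1]^d$. For $\rho>1$ let $\mathcal E_\rho=\{(2+z+z^{-1})/4:1\les|z|<\rho\}$, an open ellipse with foci $0$ and $1$. Let $\Ana_\rho^d$ be the set of holomorphic functions on $\mathcal E_\rho^d$ that are bounded by $1$ in modulus and real on $[0,1]^d$. For a class $\mathcal F$ and $\cost\in\{\size,\param\}$ put
\[
\cost_\ve(\mathcal F)=\sup_{f\in\mathcal F}\ \min\Bigl\{\cost(\nu):\sup_{[0,1]^d}|f-\inst(\nu)|\les\ve\Bigr\}.
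\]
\end{definition}

Every function that is real analytic near $[0,1]^d$ is a multiple of a member of some $\Ana_\rho^d$.

\subsection{Switching Networks}

It is easier to design networks that may branch, and to convert them to ReLU networks at the end.

\begin{definition}[Switching networks]
A \emph{unit} is a function $v\mapsto\ind[\alpha(v)\ges0]\,\beta(v)$, where the \emph{test} $\alpha$ and the \emph{value} $\beta$ are affine. A switching network $G$ is a composition of layers $\R^{l_{k-1}}\to\R^{l_k}$ whose coordinates are units. We let $\dep(G)$ be the number of layers, $\param(G)=\sum_kl_k(l_{k-1}+1)$, and $\size(G)$ the number of units plus the number of nonzero coefficients of all tests and values. We call $G$ \emph{thin} if all $l_k$ are $O(1)$.
\end{definition}

\begin{remark}\label{rem:rules}
We use the following rules freely. All three costs add under composition. An affine map is one layer, with tests $\alpha=0$. Carrying $O(1)$ extra numbers through a network changes its costs by a bounded factor. A thin network has $\size,\param\lesssim\dep$. Finally, let $\Delta$ be a fixed diagonal $r\times r$ matrix and let $\alpha$ involve $O(1)$ coordinates. Then the instruction ``if $\alpha\ges0$, replace $v$ by $\Delta v$'' takes two layers of width $O(r)$ and size $O(r)$, since the result is $v+\ind[\alpha\ges0](\Delta v-v)$.
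\end{remark}

For $p\in\N$ let $\Gamma_p=\{j2^{-p}:j\in[2^p]\}$. A switching network only has to be accurate on this grid.

\begin{lemma}\label{lem:convert}
Let $f:[0,1]^d\to\R$ be $\Lambda$-Lipschitz for the maximum norm, and let $G:\R^d\to\R$ be a switching network with $|f-G|\les\delta$ on $\Gamma_p^d$. There is a neural network $\nu$ such that:
\begin{enumerate}
\item $|f-\inst(\nu)|\les\delta+2^{1-p}\Lambda$ on all of $[0,1]^d$;
\item $\cost(\nu)\lesssim\cost(G)+p$ for each $\cost\in\{\dep,\size,\param\}$, and $\nu$ has width $O(1)$ if $G$ is thin.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:convert}.
\end{proof}

\subsection{The $\flr$, $\mul$ and $\mon$ Networks}

\begin{definition}[Digits]
For $y\in[0,1]$ put $t_0=y$ and, for $j\ges1$,
\begin{equation}\label{eq:digits}
\dig_j(y)=\ind[t_{j-1}\ges\tfrac12],\qquad t_j=2t_{j-1}-\dig_j(y),\qquad \lfloor y\rfloor_j=\sum_{i=1}^j\dig_i(y)2^{-i}.
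\end{equation}
\end{definition}

Then $t_j\in[0,1]$ and $y=\lfloor y\rfloor_j+2^{-j}t_j$. For $y<1$ these are the usual binary digits.

\begin{lemma}\label{lem:thin}
Let $p\in\N$, and let $u\in\N_0^d$ have entries at most $2^p$. There are thin switching networks of depth $O(p)$ such that:
\begin{enumerate}
\item $\flr_p(y)=\lfloor y\rfloor_p$ and $\mul_p(y,v)=\lfloor y\rfloor_p\,v$ for all $y\in[0,1]$ and $v\in\R$;
\item $\mon_u(x)\in\Gamma_p$ and $|\mon_u(x)-x^u|\les(d+1)2^{-p}$ for all $x\in[0,1]^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:thin}.
\end{proof}

The product $\mul_p$ is exact in $v$, and its cost does not depend on how many digits $v$ has.

\subsection{Evaluating Many Monomials at Once}

We next approximate a whole family of monomials. For the later packing step, the approximations must have short binary expansions, up to an error that can be made arbitrarily small at no cost.

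\begin{definition}[Evaluators]
Let $A=[m_1]\times\dots\times[m_d]$ and let $L\ges p$ be an integer. An \emph{evaluator of length $L$} for $A$ consists of:
\begin{enumerate}
\item a map $q:\Gamma_p^d\to(2^{-L}\Z\cap[0,1])^A$ with $|q_a(x)-x^a|\les2^{-p/2}$ for all $a$ and $x$;
\item for every $\theta>0$, a map $\tilde q:\Gamma_p^d\to\R^A$ with $|\tilde q_a(x)-q_a(x)|\les\theta$ for all $a$ and $x$, and two switching networks that compute
\[
x\mapsto\tilde q(x)\qquad\text{and}\qquad(x,v)\mapsto\langle\tilde q(x),v\rangle\qquad(x\in\Gamma_p^d,\ v\in\R^A).
\]
\end{enumerate}
We write $\dep(q),\size(q),\param(q)$ for the suprema of the costs over both networks and all $\theta$.
\end{definition}

\begin{lemma}\label{lem:eval}
Let $m=\max_lm_l$, and let $p\ges8dm$ be a power of two.
\begin{enumerate}
\item $A$ has an evaluator of length $p$ with $\dep(q)\lesssim p$ and $\size(q)\lesssim p|A|$.
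\item If $m=2^k$ with $k\ges1$, then $A$ has an evaluator of length $2dkp$ with
\[
\dep(q)\lesssim p,\qquad\size(q)\lesssim\frac{kp|A|}{m}+|A|^2,\qquad\param(q)\lesssim\frac{p|A|^2}{m}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:eval}.
\end{proof}

We call these the \emph{direct} evaluator and the \emph{shifting} evaluator. The first treats each monomial separately. The second repeatedly moves the center of a Taylor expansion towards $x$, and halves the degree after each move.

\subsection{The $\pck$ Network}

The next network handles $|A||B||U|$ coefficients, although its cost contains no product of all three cardinalities. Figure \ref{fig:pck} shows its layout.

\begin{lemma}[The packing network]\label{lem:pack}
Let $q$ and $q'$ be evaluators of length $L$ for $A$ and $B$. Let $U\subset\N_0^d$ be a nonempty set of multi-indices with entries at most $2^p$. Let $c_{abu}\in2^{-p}\Z$, for $(a,b,u)\in A\times B\times U$, satisfy $\sum|c_{abu}|\les2^p$. There is a switching network $\pck$ such that:
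\begin{enumerate}
\item $\pck(x,y)=\sum_{a,b,u}c_{abu}\,q_a(x)\,q'_b(y)\,\mon_u(x)$ for all $x,y\in\Gamma_p^d$;
\item $\dep(\pck)\lesssim\dep(q)+\dep(q')+L|U|$;
\item $\cost(\pck)\lesssim\cost(q)+\cost(q')+|A||B|+L|U|$ for $\cost\in\{\size,\param\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pack}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,rectangle,minimum height=9mm,inner sep=6pt}]
\node[box] (q) at (10.6,0) {$\tilde q(x)$};
\node[box] (C) at (7.8,0) {$\mathsf{Aff}_{C,0}$};
\node[box] (r) at (4.7,0) {$\langle\tilde q'(y),\cdot\,\rangle$};
\node[box] (u) at (0.9,0) {$\flr,\ \mon,\ \mul$};
\draw[->] (12,0) node[right] {$x$} -- (q);
\draw[->] (q) -- node[above] {$\R^A$} (C);
\draw[->] (C) -- node[above] {$\R^B$} (r);
\draw[->] (r) -- node[above] {$\R$} (u);
\draw[->] (4.7,1.1) node[above] {$y$} -- (r);
\draw[->] (0.9,1.1) node[above] {$x$} -- (u);
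\draw[->] (u) -- (-1.4,0);
\end{tikzpicture}
\caption{The $\pck$ network, read from right to left. Each entry of the matrix $C$ holds $|U|$ coefficients. Only the single number entering the last box is decoded.}
\label{fig:pck}
\end{figure}

\subsection{Neural Network Polynomials}

We write each exponent as the sum of a small, a medium and a large part, indexed by $A$, $B$ and $U$. Different proportions give the items of the following theorem.

\begin{theorem}\label{thm:poly}
Let $n\ges2$, $f\in\Pol_n^d$ and $\kappa=n+\lambda$. For each item below there is a neural network $\nu$ with $|f-\inst(\nu)|\les\ve$ on $[0,1]^d$ that satisfies it.
\begin{enumerate}
\item For $d=1$: $\size(\nu)\lesssim\kappa\log n$ and $\dep(\nu)\lesssim\kappa$.
\item For $d\les2$: $\param(\nu)\lesssim\kappa\,(n^d\log n)^{1/3}$.
\item For $d=2$: $\size(\nu)\lesssim n\sqrt{\kappa\log n}+\kappa\log n$.
\item For every $d$: $\size(\nu)\lesssim\sqrt{n^d\kappa}+n^{d/3}\kappa$.
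\item For every $d$: $\size(\nu)\lesssim n^d+n^{d/2}\kappa$ and $\dep(\nu)\lesssim\kappa$.
\item For $d\ges3$: $\param(\nu)\lesssim\kappa\,n^{(d-1)/2}\sqrt{\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

\begin{remark}
\citet{RPN} state error bounds on all of $\R$ that grow with $|x|$. Bounds of this kind follow from Theorem \ref{thm:poly} at the same cost. Let $f=\sum_{i<n}c_ix^i$ with $\sum|c_i|\les1$, and let $R=(3/\ve)^{1/n}$. Then $|f|\les3/\ve$ on $[-R,R]$, so the theorem with accuracy $\ve^2/3$ gives, after rescaling, error $\ve$ on that interval. Clip the input to $[-R,R]$. For $|x|>R$ the error is at most $|x|^n+R^n+\ve\les3|x|^n\les\ve|x|^{2n}$. Thus it is at most $\ve\max\{1,|x|^{2n}\}$ everywhere.
\end{remark}

The lower bounds allow the architecture to depend on the target function, and restrict neither the depth nor the weights.

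\begin{theorem}\label{thm:lower}
For all $\ve$ below a threshold depending only on $d$ (and on $\rho$ in the second item):
\begin{enumerate}
\item $\size_\ve(\Pol_n^d)\gtrsim\lambda+\sqrt{n^d\lambda}$ whenever $3\les n\les\lambda$;
\item $\size_\ve(\Ana_\rho^d)\gtrsim\lambda^{(d+1)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In particular, $\size_\ve(\Pol_n^d)\asymp\sqrt{n^d\lambda}$ for $n\les\lambda\les n^{d/3}$ and small $\ve$. In this range the optimal network has far fewer weights than the polynomial has coefficients.

\subsection{Analytic Functions}

\begin{theorem}\label{thm:analytic}
Let $d\in\N$ and $\rho>1$. For all sufficiently small $\ve$ the following bounds hold up to constant factors.
\begin{center}
\begin{tabular}{cccc}
\toprule
 & lower bound for $\size_\ve(\Ana_\rho^d)$ & upper bound for $\size_\ve(\Ana_\rho^d)$ & upper bound for $\param_\ve(\Ana_\rho^d)$\\
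\midrule
$d=1$ & $\lambda$ & $\lambda\log\lambda$ & $\lambda^{4/3}(\log\lambda)^{1/3}$\\
$d=2$ & $\lambda^{3/2}$ & $\lambda^{3/2}\sqrt{\log\lambda}$ & $\lambda^{5/3}(\log\lambda)^{1/3}$\\
$d\ges3$ & $\lambda^{(d+1)/2}$ & $\lambda^{(d+1)/2}$ & $\lambda^{(d+1)/2}\sqrt{\log\lambda}$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, accuracy $\ve$ can be reached at depth $O(\lambda)$ with size $O(\lambda\log\lambda)$ if $d=1$, and with size $O(\lambda^d)$ if $d\ges2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:analytic}.
\end{proof}

\subsection{Powers, Exponentials, Cosines and Sines}

For the specific functions treated by \citet{RPN}, thin networks are enough.

\begin{corollary}\label{cor:elementary}
Let $R\ges1$ and $n\in\N$. On $[-R,R]$, accuracy $\ve$ is reached by neural networks $\nu$ of width $O(1)$ with:
\begin{enumerate}
\item $\param(\nu)\lesssim\lambda+\log n+n\log R$ for $x^n$;
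\item $\param(\nu)\lesssim\lambda+R$ for $e^x$;
\item $\param(\nu)\lesssim\lambda+\log R$ for $\cos x$ and $\sin x$.
\end{enumerate}
For fixed $R$ and $n\ges2$, the order $\lambda$ is optimal in each case.
\end{corollary}
\begin{proof}
See Appendix \ref{app:analytic}.
\end{proof}

A trapezoidal sum of $N+1$ samples is affine in the samples. Composing it with Item (ii) gives a replacement for the network $\mathsf E$ of \citet{RPN} with $O(N+R+\lambda)$ parameters. It returns the exponential of the sum within $\ve$ whenever the sum lies in $[-R,R]$.

\section{Future Work}\label{sec:future}

We leave three questions open.
\begin{enumerate}[label=\arabic*.]
\item Our bounds for $\size_\ve(\Ana^d_\rho)$ differ by a factor $\log\lambda$ for $d=1$ and $\sqrt{\log\lambda}$ for $d=2$. Both factors come from the number of stages in the shifting evaluator. Are they necessary?
\item For $\param_\ve(\Ana^d_\rho)$ we determine the exponent only when $d\ges3$. It lies between $1$ and $4/3$ for $d=1$, and between $3/2$ and $5/3$ for $d=2$.
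\item Our networks use very large and very precise weights, so the results concern expressive power and not floating-point computation. They also give no control of derivatives, whereas the bound of \citet{OSZ} holds in $W^{1,\infty}$. What are the optimal sizes with bounded weights, or in that norm?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{The $\flr$, $\mul$ and $\mon$ Networks}\label{app:thin}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Keep the state $(t_j,v,w)$, starting from $(y,v,0)$. At step $j=1,\dots,p$, update $t_j$ by \eqref{eq:digits} and add $2^{-j}\ind[t_{j-1}\ges\frac12]\,v$ to $w$. Each step takes two layers of bounded width, and at the end $w=\lfloor y\rfloor_pv$. This defines $\mul_p$, and fixing $v=1$ defines $\flr_p$. Item (i) follows.

For Item (ii), first consider one variable $y\in[0,1]$ and an exponent $1\les a\les2^p$. Put $h_j=p2^{-j}$ and start from $(z,w)=(y,1)$. For $j=0,\dots,3p$ execute
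\[
\text{if }z\les2^{-h_j},\text{ replace }(z,w)\text{ by }(2^{h_j}z,\,2^{-ah_j}w).
\]
At all times $z,w\in[0,1]$ and $wz^a=y^a$. If $y\les2^{-p}$, the replacement is made at $j=0$, and from then on $0\les y^a\les w\les2^{-p}$. If $y>2^{-p}$, then $z>2^{-h_j}$ after step $j$. This is clear for $j=0$, and follows by induction because $z>2^{-h_{j-1}}=2^{-2h_j}$ before step $j\ges1$. So at the end
\[
0\les w-y^a=w(1-z^a)\les a(1-z)\les ah_{3p}\les p2^{-2p}\les2^{-p}.
\]
For several variables, run this procedure for each $x_l$ with $u_l\ges1$ in turn, without resetting $w$. The final $w$ is the product of the one-variable approximations, so it lies in $[0,1]$ and is within $d2^{-p}$ of $x^u$. Let $\mon_u(x)=\flr_p(w)$.
\end{proof}

\subsection{From Switching Networks to Neural Networks}\label{app:convert}

\begin{proof}[Proof of Lemma \ref{lem:convert}]
Let $G'$ apply $\flr_p$ to every coordinate and then apply $G$. Put $\tau=2^{-p}/(2d+1)$, and let $\Omega$ be the set of $x\in[0,1]^d$ all of whose coordinates are at distance at least $\tau/2$ from $2^{-p}\Z$.

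We first reproduce $G'$ on $\Omega$. The nonconstant tests in $\flr_p$ are $t_{j-1}-\frac12=2^{j-1}(x_l-\xi)$ with $\xi\in2^{-j}\Z$ and $j\les p$. On $\Omega$ they have absolute value at least $\tau/2$. The tests in $G$ take finitely many values, because $G$ only receives grid points. Hence there are $\eta,M>0$ such that, for inputs in $\Omega$, every unit of $G'$ has $|\beta|\les M$, and either $\alpha\ges0$ or $\alpha\les-2\eta$. In both cases
\[
\ind[\alpha\ges0]\,\beta=\rect\Bigl(\frac M\eta(\alpha+\eta)+\beta\Bigr)-\rect\Bigl(\frac M\eta(\alpha+\eta)\Bigr).
\]
Indeed, both arguments of $\rect$ are nonnegative in the first case and nonpositive in the second. Replace each unit by these two neurons, absorb the subtraction into the following layer, and add one affine layer for the last subtraction. This gives a neural network $\nu_0$ with $\inst(\nu_0)=G'$ on $\Omega$. Widths are doubled, each coefficient gives rise to at most four weights, and each unit to at most two biases. So $\cost(\nu_0)\lesssim\cost(G)+p$ for all three costs.

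Now let $x\in[0,1]^d$ be arbitrary, and put
\[
x^{(i)}=(1-2d\tau)x+i\tau(1,\dots,1),\qquad i=0,\dots,2d.
\]
These points lie in $[0,1]^d$ and within $2^{-p}$ of $x$. In a given coordinate, two of them differ by an amount between $\tau$ and $2^{-p}-\tau$, so at most one is closer than $\tau/2$ to $2^{-p}\Z$. Therefore at least $d+1$ of the $2d+1$ points lie in $\Omega$. For each of these,
\[
|\inst(\nu_0)(x^{(i)})-f(x)|\les\delta+2^{1-p}\Lambda.
\]
The median of all $2d+1$ values then satisfies the same inequality.

The median is the maximum, over all subsets of $d+1$ values, of their minimum. It is therefore the instantiation of a network depending only on $d$. Let $\nu$ be this network composed with a stack of $2d+1$ copies of $\nu_0$, with the maps $x\mapsto x^{(i)}$ absorbed into the first layer. The first and last hidden layers of $\nu_0$ have bounded width, so widths and costs grow by a bounded factor. Both items follow.
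\end{proof}

\subsection{The Direct and Shifting Evaluators}\label{app:eval}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
For Item (i) take $q_a=\tilde q_a=\mon_a$. The error is at most $(d+1)2^{-p}\les2^{-p/2}$. The first network stacks the $|A|$ thin networks $\mon_a$, padded to equal depth. The second stacks the thin networks $\mul_p(\mon_a(x),v_a)$ and adds their outputs. Both have depth $O(p)$ and size $O(p|A|)$.

For Item (ii) put $r_i=2^{-i}m$ for $0\les i\les k$, and put $J_{-1}=0$ and $J_i=2^{i+1}p/m$ for $i\in[k]$. These are integers, and
\begin{equation}\label{eq:balance}
r_{i+1}J_i=p,\qquad r_iJ_i=2p.
\end{equation}
For $y\in\Gamma_p$ and $i\in[k]$ let
\[
h_i(y)=\sum_{J_{i-1}<j\les J_i}\dig_j(y)2^{-j},\qquad z_i=y-\lfloor y\rfloor_{J_i},\qquad z_{-1}=y.
\]
Then $z_{i-1}=z_i+h_i$ and $0\les z_i\les2^{-J_i}$.

\medskip\noindent\textbf{Step 1: one variable.}
Fix $a\in[m]$ and let $g_0(t)=t^a$. Obtain $g_{i+1}(t)$ from $g_i(t+h_i)$ by deleting all terms of degree at least $r_{i+1}$. Since $r_k=1$, the polynomial $g_k$ is a constant, which we call $\chi_a(y)$.

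By induction, the coefficients of $g_i(t+h_i)$ are nonnegative and at most those of $(t+h_0+\dots+h_i)^a$. Their sum is thus at most $2^m$. Evaluating the deleted terms at $t=z_i$ and using \eqref{eq:balance} gives
\[
0\les g_i(z_{i-1})-g_{i+1}(z_i)\les2^mz_i^{r_{i+1}}\les2^{m-p}.
\]
Summing over $i$, we get $0\les y^a-\chi_a(y)\les k2^{m-p}$. As $\chi_a(y)\ges0$, it lies in $[0,1]$.

Since $g_i$ has degree less than $r_i$ and $h_i\in2^{-J_i}\Z$, each shift multiplies a common denominator of the coefficients by $2^{r_iJ_i}=2^{2p}$. Hence $\chi_a(y)\in2^{-2kp}\Z$.

\medskip\noindent\textbf{Step 2: several variables.}
Define $q_a(x)=\prod_l\chi_{a_l}(x_l)$ for $a\in A$. Then $q_a(x)\in2^{-2dkp}\Z\cap[0,1]$, and
\[
|q_a(x)-x^a|\les dk2^{m-p}\les2^{d+2m-p}\les2^{-p/2}.
\]
Let $V_i$ be the span of the monomials $t^a$ with $a_l<\min\{m_l,r_i\}$ for all $l$. Then $V_0\cong\R^A$ and $V_k\cong\R$. Since some $m_l$ equals $m$, we have $\dim V_i\les R_i:=2^{-i}|A|$.

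Let $\pi_i:V_i\to V_{i+1}$ delete the monomials outside $V_{i+1}$. Let $T_i(x):V_i\to V_{i+1}$ be the substitution $t_l\mapsto t_l+h_i(x_l)$ in every variable, followed by $\pi_i$. These operations act on each variable separately as in Step 1. In the monomial bases, therefore,
\begin{equation}\label{eq:chain}
q(x)^{\mathsf T}=T_{k-1}(x)\cdots T_0(x).
\end{equation}

\medskip\noindent\textbf{Step 3: making the shifts diagonal.}
For $\sigma>0$, replace each substitution $t\mapsto t+h$ by
\[
t\mapsto e^{\sigma h}t+\frac{e^{\sigma h}-1}{\sigma}.
\]
Call the resulting matrices $T_i^\sigma(x)$, and define $\tilde q$ from them as in \eqref{eq:chain}. As $\sigma\to0$ we have $T_i^\sigma(x)\to T_i(x)$. The grid is finite, so a small enough $\sigma$ makes $\tilde q$ uniformly within $\theta$ of $q$.

The new substitution multiplies $1+\sigma t$ by $e^{\sigma h}$. It is therefore diagonal in the basis $\prod_l(1+\sigma t_l)^{a_l}$ of $V_i$, which does not depend on $x$. If the columns of $Q_i$ list this basis, then
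\[
T_i^\sigma(x)=(\pi_iQ_i)\,\Delta_i(x)\,Q_i^{-1},\qquad
\Delta_i(x)=\prod_{l=1}^d\ \prod_{J_{i-1}<j\les J_i}\Bigl(\operatorname{diag}\bigl(e^{\sigma a_l2^{-j}}\bigr)_a\Bigr)^{\dig_j(x_l)}.
\]

\medskip\noindent\textbf{Step 4: costs.}
We carry $x$ through all layers. To apply $\Delta_i(x)$ to a vector, run \eqref{eq:digits} for $J_i$ steps on a copy of each $x_l$. At each step $j>J_{i-1}$, apply the corresponding diagonal matrix if the digit is $1$. By Remark \ref{rem:rules} this takes $O(J_i)$ layers, each of width and size $O(R_i)$. The two fixed matrices take two more layers, of width $O(R_i)$ and size $O(R_i^2)$. The transpose of $T_i^\sigma(x)$ is also $\Delta_i(x)$ between two fixed matrices, so it obeys the same bounds.

Applying $T_0^\sigma(x),\dots,T_{k-1}^\sigma(x)$ to $v$ gives $\langle\tilde q(x),v\rangle$. Applying their transposes in the opposite order to the scalar $1$ gives $\tilde q(x)$. Since $J_iR_i=2p|A|/m$, both networks satisfy
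\[
\dep\lesssim\sum_{i<k}J_i\lesssim p,\qquad
\size\lesssim\sum_{i<k}(J_iR_i+R_i^2)\lesssim\frac{kp|A|}m+|A|^2,\qquad
\param\lesssim\sum_{i<k}J_iR_i^2\lesssim\frac{p|A|^2}m.
\]
None of these bounds depends on $\sigma$, and Item (ii) follows.
\end{proof}

\subsection{The $\pck$ Network}\label{app:pack}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
List $U$ as $u^1,\dots,u^s$ and put $Z=2^{4L+2}$. For $x,y\in\Gamma_p^d$ define
\[
g_i=\sum_{a,b}c_{abu^i}\,q_a(x)q'_b(y),\qquad M_i=2^{p+2L}g_i+\frac Z2.
\]
The number $2^{p+2L}g_i$ is an integer of absolute value at most $2^{2p+2L}\les Z/4$. Hence $M_i\in[Z]$. Define a matrix $C\in\R^{B\times A}$, independent of $x$ and $y$, by
\[
C_{ba}=2^{p+2L}\sum_{i=1}^sc_{abu^i}Z^{-i}.
\]
By bilinearity,
\begin{equation}\label{eq:packed}
\langle q'(y),Cq(x)\rangle+\frac12\sum_{i=1}^sZ^{1-i}+\frac12Z^{-s}=\sum_{i=1}^sM_iZ^{-i}+\frac12Z^{-s}.
\end{equation}
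Let $\omega$ be the left side of \eqref{eq:packed} with $\tilde q,\tilde q'$ in place of $q,q'$. Choose $\theta$ so small that this changes the value by at most $Z^{-s}/4$ for all $x,y\in\Gamma_p^d$. Then $\omega\in(0,1)$, and its first $s$ digits in base $Z$ are exactly $M_1,\dots,M_s$.

The network carries $x$ and $y$ throughout. It computes $\tilde q(x)$ with the first network of $q$, applies $C$ in one layer, applies the second network of $q'$, and adds a constant. This produces $\omega$. The layer for $C$ contributes $O(|A||B|)$ to $\size$ and $\param$.

It then runs $s$ rounds, starting from $t=\omega$ and a running total of $0$. Round $i$ computes
\[
M_i=Z\cdot\flr_{4L+2}(t),\qquad g_i=2^{-p-2L}(M_i-Z/2),
\]
replaces $t$ by $Zt-M_i$, and adds $\mul_p(\mon_{u^i}(x),g_i)=\mon_{u^i}(x)\,g_i$ to the total. The final total is the sum in Item (i). Each round is thin and has depth $O(L)$, because $L\ges p$. Adding the costs gives Items (ii) and (iii).
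\end{proof}

\subsection{Neural Network Polynomials}\label{app:poly}

We need a standard bound for the coefficients of a polynomial in terms of its values. It will also serve for the lower bounds. Let $\Xi_n=\{j/n:j\in[n]\}^d$.

\begin{lemma}\label{lem:lagrange}
Let $R\ges1$, and let $g=\sum_{k\in[n]^d}\gamma_kx^k$ satisfy $|g|\les\eta$ on $\Xi_n$. Then
\[
\|g\|_R:=\sum_k|\gamma_k|R^{k_1+\dots+k_d}\les(16R)^{dn}\eta.
\]
\end{lemma}
\begin{proof}
The norm $\|\cdot\|_R$ is submultiplicative. So the Lagrange polynomials $\psi_j(t)=\prod_{i\in[n],\,i\ne j}\frac{t-i/n}{(j-i)/n}$ satisfy
\[
\sum_{j\in[n]}\|\psi_j\|_R\les\sum_{j\in[n]}\frac{(2Rn)^{n-1}}{j!\,(n-1-j)!}=(4R)^{n-1}\frac{n^n}{n!}\les(16R)^n.
\]
Now expand $g$ in the products $\psi_{j_1}(x_1)\cdots\psi_{j_d}(x_d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $p$ be the least power of two with $p\ges16d\kappa$, so that $p\asymp\kappa$, and put $K=2^{4dn}$. Write $f=\sum_{k\in[n]^d}\gamma_kx^k$. By Lemma \ref{lem:lagrange}, $\sum|\gamma_k|\les K$. In particular $f$ is $dnK$-Lipschitz on $[0,1]^d$.

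\medskip\noindent\textbf{The construction.}
Take integers $1\les m_l,m'_l\les2n$, to be specified in each case, and put
\[
A=\prod_l[m_l],\qquad B=\prod_l[m'_l],\qquad U=\prod_l\bigl([n]\cap m_lm'_l\Z\bigr).
\]
Then $|U|=\prod_l\lceil n/(m_lm'_l)\rceil$. Each $k\in[n]^d$ has a unique representation
\[
k_l=a_l+m_lb_l+u_l\quad(1\les l\les d),\qquad(a,b,u)\in A\times B\times U.
\]
For this triple let $c_{abu}$ be $\gamma_k$ rounded towards zero to a multiple of $2^{-p}$. For all other triples let $c_{abu}=0$. Then $\sum|c_{abu}|\les K\les2^p$. As $p\ges16dn$, Lemma \ref{lem:eval} supplies evaluators $q,q'$ for $A,B$. In each case below they have the same length $L$.

For $x\in\Gamma_p^d$ let $y_l\in\Gamma_p$ be the approximation to $x_l^{m_l}$ from Lemma \ref{lem:thin}(ii). The vector $y$ is computed first, by a thin network of depth $O(p)$. Put $G(x)=\pck(x,y)$.

\medskip\noindent\textbf{The error.}
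If $(a,b,u)$ represents $k\in[n]^d$, then
\[
\Bigl|y^b-\prod_lx_l^{m_lb_l}\Bigr|\les dn(d+1)2^{-p}\les2^{-p/2}.
\]
All factors involved lie in $[0,1]$, so $|q_a(x)q'_b(y)\mon_u(x)-x^k|\les4\cdot2^{-p/2}$. Hence, on the grid,
\begin{equation}\label{eq:griderror}
|f-G|\les4K2^{-p/2}+n^d2^{-p}\les5K2^{-p/2}.
\end{equation}
We also have $2^{1-p}dnK\les K2^{-p/2}$. Even with $6$ in place of $5$ in \eqref{eq:griderror}, Lemma \ref{lem:convert} therefore gives a neural network $\nu$ with uniform error at most
\[
7K2^{-p/2}\les2^{3+4dn-8dn-8\lambda}\les\ve.
\]
By Lemma \ref{lem:pack}, $\dep(\nu)\lesssim L|U|$ and
\begin{equation}\label{eq:cost}
\cost(\nu)\lesssim\cost(q)+\cost(q')+|A||B|+L|U|\qquad(\cost\in\{\size,\param\}).
\end{equation}

\medskip\noindent\textbf{Case 1: Items (i)--(iii).}
Let $m\in[2,2n]$ be a power of two. For $d=1$ take $m_1=m'_1=m$. For $d=2$ take $(m_1,m_2)=(m,1)$ and $(m'_1,m'_2)=(1,m)$. Use shifting evaluators. Then $|A|=|B|=m$, $L\lesssim p\log n$ and $|U|\lesssim1+n^d/m^2$. Since $m\les p$, \eqref{eq:cost} becomes
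\begin{equation}\label{eq:lowdim}
\size(\nu)\lesssim m^2+\Bigl(1+\frac{n^d}{m^2}\Bigr)p\log n,\qquad
\param(\nu)\lesssim pm+\Bigl(1+\frac{n^d}{m^2}\Bigr)p\log n.
\end{equation}
Item (ii) follows by taking $m\asymp(n^d\log n)^{1/3}$. Item (iii) follows by taking $m\asymp\min\{n,(n^2p\log n)^{1/4}\}$.

For Item (i) let $m$ be the least power of two with $m^2\ges n$. Then \eqref{eq:lowdim} gives the size bound. Here $U=\{0\}$, so we may omit the decoding round and take
\[
G(x)=\sum_{a,b}c_{ab0}\,\tilde q_a(x)\tilde q'_b(y)
\]
instead. For small $\theta$ this satisfies \eqref{eq:griderror} with $6$ in place of $5$. It obeys the same size bound and has depth $O(p)$.

\medskip\noindent\textbf{Case 2: Items (iv) and (v).}
Take all $m_l$ and $m'_l$ equal to $m$, and use direct evaluators. Then $L=p$, and \eqref{eq:cost} becomes
\[
\size(\nu)\lesssim pm^d+m^{2d}+\frac{pn^d}{m^{2d}}.
\]
For Item (iv) let $T=\sqrt{n^dp}+n^{d/3}p$ and $m=\lceil(n^dp/T)^{1/(2d)}\rceil$. The last term is then at most $T$. Since $n^dp/T\les\min\{T,n^{2d/3}\}$, we also have $m\les2n$, $m^{2d}\lesssim T$ and $pm^d\lesssim pn^{d/3}\les T$.

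For Item (v) take $m=\lceil\sqrt n\,\rceil$. Then $\size(\nu)\lesssim pn^{d/2}+n^d$, and $\dep(\nu)\lesssim p$ because $|U|=1$.

\medskip\noindent\textbf{Case 3: Item (vi).}
Let $m\in[n,2n)$ be a power of two. Put $w=(n^{d-3}\log n)^{1/2}\ges1$ and $\mu=\lceil w^{1/(2d-4)}\rceil$. Then $\mu\les\lceil n^{1/4}\rceil\les m$ and $\mu^{2d-4}\asymp w$. Take
\[
(m_l)=(m,1,\mu,\dots,\mu),\qquad(m'_l)=(1,m,\mu,\dots,\mu),
\]
and use shifting evaluators. Then $|A|^2=|B|^2\asymp n^2w$, $|U|\lesssim1+n^{d-2}/w$ and $L\lesssim p\log n$. By \eqref{eq:cost},
\[
\param(\nu)\lesssim pnw+n^2w+p\log n+\frac{pn^{d-2}\log n}{w}\lesssim pnw=pn^{(d-1)/2}\sqrt{\log n}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

A hidden neuron whose incoming weights and bias all vanish outputs zero and may be deleted. If $\size(\nu)\les W$, at most $W$ hidden neurons remain. We list them layer by layer, so that each depends only on the inputs and on earlier neurons. The first lemma is the familiar count of linear pieces; compare \citet{Yar17} and \citet{LS}.

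\begin{lemma}\label{lem:pieces}
Let $f\in C^2(I)$ satisfy $|f''|\ges c>0$ on a compact interval $I$. If $\size(\nu)\les W$ and $|f-\inst(\nu)|\les\ve$ on $I$, then $2W\ges\lambda+\log(c|I|^2/16)$.
\end{lemma}
\begin{proof}
On an interval where all earlier neurons are affine, the next neuron has at most one breakpoint. So $\inst(\nu)$ has at most $2^W$ affine pieces, and it is affine on some $[a,a+h]\subset I$ with $h=2^{-W}|I|$. Its second difference there vanishes, whence
\[
ch^2/4\les|f(a)-2f(a+h/2)+f(a+h)|\les4\ve.\qedhere
\]
\end{proof}

We use the theorem of \citet{Warren} in the form given by \citet{GJ}: if $Q\ges W\ges1$ and $\Delta\ges1$, then $Q$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta Q/W)^W$ sign vectors in $\{-,0,+\}^Q$.

\begin{lemma}\label{lem:count}
Let $\lambda\ges8$, and let $r\les\lambda$ and $W$ be positive integers. Suppose that $\mathcal F$ contains every real polynomial of degree less than $r$ in each variable whose values on $\Xi_r$ lie in $[0,\sqrt\ve]$. If $\size_\ve(\mathcal F)\les W$, then $r^d\lambda\lesssim W(W+\lambda)$.
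\end{lemma}
\begin{proof}
Let $H=\lfloor1/(4\sqrt\ve)\rfloor$. By interpolation, every map $\Xi_r\to\{0,4\ve,\dots,4H\ve\}$ is the restriction of a member of $\mathcal F$. There are $(H+1)^{r^d}\ges2^{r^d\lambda/4}$ such maps. If $\nu$ approximates one of these members within $\ve$, the map can be recovered from the signs of
\begin{equation}\label{eq:signs}
\inst(\nu)(\xi)-(4h+2)\ve,\qquad\xi\in\Xi_r,\ h\in[H].
\end{equation}
It remains to bound the number of sign vectors \eqref{eq:signs} over all $\nu$ with $\size(\nu)\les W$.

Every such network embeds in the acyclic graph with $d$ inputs, $W$ ordered hidden nodes and one output, in which each non-input node may use all earlier nodes. This graph has at most $(W+d+1)^2$ positions for weights and biases. There are at most $(W+d+1)^{2W}$ ways to choose $W$ positions that may be nonzero. Fix one choice, and regard the entries in these positions as variables.

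For $\xi\in\Xi_r$ and a pattern in $\{0,1\}^W$, replace each $\rect$ by multiplication with the corresponding entry of the pattern. The $W$ arguments of $\rect$ and the $H$ differences in \eqref{eq:signs} become polynomials of degree at most $W+1$ in the variables. Over all $\xi$ and all patterns we get $Q=r^d2^W(W+H)$ polynomials. Their signs determine the true activation pattern at each $\xi$, one neuron after another, and hence determine the signs in \eqref{eq:signs}. Warren's bound now gives
\[
2^{r^d\lambda/4}\les(W+d+1)^{2W}(16eQ)^W.
\]
Take logarithms and use $\log Q\lesssim W+\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal F$ be the class in question and let $W=\size_\ve(\mathcal F)$, which we may assume finite. We have $x_1^2\in\Pol_n^d$ for $n\ges3$, and $\rho^{-2}x_1^2\in\Ana_\rho^d$ because $\mathcal E_\rho$ lies in the disc $|z|\les\rho$. Setting the other inputs to zero and applying Lemma \ref{lem:pieces} gives $W\gtrsim\lambda$ for small $\ve$. Whenever Lemma \ref{lem:count} applies, it therefore yields $W^2\gtrsim r^d\lambda$.

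By Lemma \ref{lem:lagrange}, the polynomials in Lemma \ref{lem:count} are bounded by $(16R)^{dr}\sqrt\ve$ on the polydisc of radius $R$. For Item (i), take $R=1$ and $r=\min\{n,\lfloor\lambda/(8d)\rfloor\}$. The polynomials then belong to $\Pol_n^d$, and $r\gtrsim n$. For Item (ii), take $R=\rho$ and $r=\lfloor\lambda/(2d\log(16\rho))\rfloor$. They then belong to $\Ana_\rho^d$, and $r\gtrsim\lambda$.
\end{proof}

\subsection{Analytic and Elementary Functions}\label{app:analytic}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
The lower bounds are Theorem \ref{thm:lower}(ii). For the upper bounds we truncate the Chebyshev series. Let $f\in\Ana_\rho^d$ and substitute $x_l=(2+z_l+z_l^{-1})/4$. The result is holomorphic and bounded by $1$ for $\rho^{-1}<|z_l|<\rho$, real on the unit torus, and invariant under each map $z_l\mapsto z_l^{-1}$. By Cauchy's estimate, its Laurent coefficient of index $k\in\Z^d$ has modulus at most $\rho^{-|k_1|-\dots-|k_d|}$.

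The partial sum over $\max_l|k_l|<n$ is thus a real polynomial $f_n$ in $x$, of degree less than $n$ in each variable, with $|f-f_n|\lesssim\rho^{-n}$ on $[0,1]^d$. Choose $n\asymp\lambda$ so that this error is at most $\ve/2$. Then $f_n/2\in\Pol_n^d$. Apply Theorem \ref{thm:poly} to $f_n/2$ with accuracy $\ve/4$, so that $\kappa\asymp\lambda$, and double the last layer.

Items (i), (iii) and (iv) of that theorem give the upper bounds for $\size_\ve$. In the last of these we use $d/3+1\les(d+1)/2$ for $d\ges3$. Items (ii) and (vi) give the bounds for $\param_\ve$. Items (i) and (v) give the bounds at depth $O(\lambda)$, since $d/2+1\les d$ for $d\ges2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:elementary}]
For $2^p\ges n$, Lemmas \ref{lem:thin} and \ref{lem:convert} approximate $y^n$ on $[0,1]$ within $(2+2n)2^{-p}$, with width $O(1)$ and depth $O(p)$. Insert two copies of this network into the identity
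\[
x^n=R^n\bigl(\rect(x/R)^n+(-1)^n\rect(-x/R)^n\bigr),
\]
with $p=\lceil\log(8nR^n/\ve)\rceil$. Item (i) follows.

After the substitution $x=R(2y-1)$, each of $e^x$, $\cos x$ and $\sin x$ has the form $\operatorname{Re}(\gamma e^{\zeta y})$ with $\gamma,\zeta\in\mathbb C$. Start from $\gamma\in\mathbb C\cong\R^2$, and for $j=1,\dots,p$ multiply by the constant $\exp(\zeta2^{-j})$ if $\dig_j(y)=1$. Taking the real part gives a thin switching network of depth $O(p)$ that is exact on $\Gamma_p$. Lemma \ref{lem:convert} applies with $\delta=0$, with $\Lambda=2Re^R$ for the exponential and $\Lambda=2R$ for the other two. Taking $p=\lceil\log(2\Lambda/\ve)\rceil$ gives Items (ii) and (iii).

Optimality follows from Lemma \ref{lem:pieces}, applied on a subinterval where the second derivative does not vanish.
\end{proof}

\end{document}
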